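# When is the second-order condition necessary? Converse limit theorems for tail index estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for tail index estimators, whether based on quantiles or on expectiles, are usually proved under a second-order condition. We study when this condition is also necessary. We consider invariant estimators that depend, to first order, on one weighted integral of the tail and on one quantile or one exceedance count. We assume that the conditional distribution lies in a max-domain of attraction, that the effective number $k_n$ of tail observations varies regularly with the level, and that the smoothing bias is negligible. The response need not have a density.

The answer is read off the asymptotic bias formula $B$ of the estimator, continued to complex values of the second-order parameter. Let $\rho\le0$ be the index determined by $k_n$, and suppose that $B$ has no zero with real part in $[\rho,0]$. Then the estimator has a limit law at rate $\sqrt{k_n}$ if and only if the second-order condition holds at that rate, possibly with limit zero. The limit law is then Gaussian. The equivalence fails whenever $\rho$ is the real part of a zero. We apply this to the Hill and maximum likelihood estimators ($\gamma>0$), to probability weighted moments ($\gamma<1/2$), and to two estimators that count exceedances over an expectile ($\gamma<1/2$, with $\gamma>0$ and $\rho>-1$ for the first).

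**Keywords.** Conditional distribution, expectiles, extreme value index, Mercerian theorems, second-order condition.

## 1 Introduction

Most asymptotic results on the tail index $\gamma$ have the same form. The tail is assumed to satisfy a second-order condition with parameter $\rho\le 0$, whose auxiliary function, multiplied by $\sqrt{k_n}$, tends to some $\lambda$. The conclusion is that $\sqrt{k_n}(\widehat\gamma_n-\gamma)$ converges to $N(\lambda B(\rho),\sigma^2)$, where $B$ and $\sigma^2$ depend on the estimator. See Chapter 3 of de Haan and Ferreira (2006), and Drees (1998) for general smooth functionals. Girard et al. (2022a) brought this theory to kernel estimators of extreme conditional expectiles. One of their tail index estimators simply counts the observations that exceed a high expectile.

These theorems go from the tail to the estimator. Practice often goes the other way. A sample fraction is chosen because one estimator behaves well there, and it is then reused for other estimators and for extrapolation. This presumes a converse: the good behavior of one estimator should imply that the tail is close to its limiting shape, and at the same rate.

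Several converses concern consistency, among them Mason (1982) for the Hill estimator and Ghosh and Resnick (2011) for the mean excess plot. The closest result on limit laws is due to Geluk et al. (1997). Under a von Mises condition, they show that second-order regular variation is equivalent to asymptotic normality of the Hill estimator, with nonzero mean, along a suitable regularly varying sequence $k_n$. Segers (2002) gives related Tauberian theorems for its bias. These results exploit the explicit form of Hill's integral, and we know of no counterpart for maximum likelihood, probability weighted moments or expectile-based estimators. Nor can a converse hold without restriction. Assa et al. (2023) found distributions that are not generalized Pareto but whose PELVE, the index of Li and Wang (2023) that compares quantiles with Expected Shortfall, is exactly constant.

We prove a converse for a class containing all these estimators, and we locate the point at which it breaks down. The formula $B(\rho)$ extends analytically to complex arguments. Let $\rho_*$ be the largest real part of its zeros in the closed left half-plane. For $\rho>\rho_*$, under the assumptions of Section 2, we obtain two equivalences:

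- The estimator is $\sqrt{k_n}$-consistent if and only if the error of the Pareto, or generalized Pareto, approximation is $O(k_n^{-1/2})$.
- It has a limit law at that rate if and only if this error, multiplied by $\sqrt{k_n}$, converges. This is the second-order condition, with a zero limit allowed.

The second equivalence fails at $\rho=\rho_*$. The three classical estimators above have $\rho_*=-\infty$. The estimator associated with the PELVE has a finite threshold, equal to $-2.0888\ldots$ in the Gumbel domain. We also obtain a necessary and sufficient condition for the counting estimator of Girard et al. (2022a) to have a limit law, when $0<\gamma<1/2$ and $\rho>-1$.

The proof rescales the tail at levels where the approximation error is, in a weighted sense, largest. Such arguments are familiar in elliptic regularity (Simon, 1997), and they are related to the use of Pólya peaks by Drasin and Shea (1976). The rescaled error solves a convolution equation, whose solutions are governed by the zeros of $B$. Irregularities of the distribution at the scale of the sampling noise need a separate argument. We show that they are incompatible with the existence of a limit law, which is why no von Mises condition is needed.

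Section 2 defines the class of estimators, Section 3 contains the theorems and Section 4 the examples. Proofs are given in the Appendix.

## 2 Regular tail index estimators

Let $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\boldsymbol X,Y)\in\mathbb R^p\times\mathbb R$, and fix $\boldsymbol x\in\mathbb R^p$. We index conditional quantiles by $t=-\log(1-\alpha)$, writing $U(t|\boldsymbol x')=q(1-e^{-t}|\boldsymbol x')$ and $U=U(\cdot|\boldsymbol x)$. Put $\gamma_+=\max(\gamma,0)$ and $D_w(s)=\int_0^se^{wu}du$ for $w\in\mathbb C$. We treat two types of invariance together, with the following notation.

| | Scale type ($\gamma>0$) | Location-scale type ($\gamma\in\mathbb R$) |
|---|---|---|
| Transformations ($a_1>0$) | $f\mapsto a_1f$ | $f\mapsto a_1f+a_2$ |
| Limit shape $D(s)$ | $e^{\gamma s}$ | $D_\gamma(s)$ |
| Space $\mathcal N$ | $\mathrm{span}(D)$ | $\mathrm{span}(1,D)$ |
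| Scale $a(t)$ | $U(t)$ | $(U(t+1)-U(t))/D(1)$ |
| $\Psi_w(s)$ | $e^{\gamma s}D_w(s)$ | $\int_0^se^{\gamma u}D_w(u)du$ |
| $P(w)$ | $w$ | $w(\gamma+w)$ |

An *image* of a function is its value under one of these transformations. The shift $D(t+\cdot)$ is an image of $D$, with $a_1=e^{\gamma t}$. The space $\mathcal N$ is shift invariant and contains $D'$, and
$$\Psi_w(t+\cdot)-e^{(\gamma+w)t}\Psi_w\in\mathcal N. \tag{2.1}$$
The standardized tail and its approximation error are
$$f_t(s)=D(0)+\frac{U(t+s)-U(t)}{a(t)},\qquad \delta(t)=\sup_{0\le s\le2}|f_t(s)-D(s)|.$$
Our only standing assumption on $U$ is the following.

$(\mathcal D)$ The law of $Y$ given $\boldsymbol X=\boldsymbol x$ is in the max-domain of attraction with index $\gamma$.

Under $(\mathcal D)$, $f_t\to D$ locally uniformly on $\mathbb R$ (de Haan and Ferreira, 2006, Chapter 1).

A *rate function of index* $\rho\le0$ is a positive nonincreasing function $A$ with $A(t)\to0$ and $A(t+s)/A(t)\to e^{\rho s}$ for all $s$. Let $\Psi_w^\circ=\Psi_w$ in the scale type, and $\Psi_w^\circ=\Psi_w-\Psi_w(1)D/D(1)$ in the location-scale type. For $\lambda\in\mathbb R$, consider the condition

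$\mathcal C_2(\lambda)$ As $t\to\infty$, $(f_t-D)/A(t)\to\lambda\Psi^\circ_\rho$ locally uniformly on $\mathbb R$.

For $\lambda\ne0$, this is the classical second-order condition with auxiliary function $\lambda A$. In the scale type it is relation (3.6) of Girard et al. (2022a). In the location-scale type it is the condition of de Haan and Stadtmüller (1996), with a particular normalization. For $\lambda=0$, it says that the approximation error is $o(A)$.

We now describe the estimators. Fix $s_0\le0$. Let $T$ be a real functional of nondecreasing functions on $[s_0,\infty)$, invariant under the transformations of its type. Integrals in $s$ are over $[s_0,\infty)$ unless stated otherwise. We say that $f$ *crosses* the level $y$ at $s$ if $f\le y$ to the left of $s$ and $f\ge y$ to the right of $s$.

**Definition.** The functional $T$ is *regular*, with exponent $\theta>\gamma_+$, if there are $\tau\ge s_0$, $c\neq0$ and a locally bounded function $\phi$ with $\int e^{\theta s}|\phi(s)|ds<\infty$ such that one of the two expansions below holds for all sequences of nondecreasing functions $h_m=D+b_mv_m$ with $0<b_m\to0$ and $|v_m(s)|\le Ce^{\theta s}$.

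(Q) *Quantile form:* $\;T(h_m)=\gamma+c\,b_m\left(\int v_m\phi-v_m(\tau)\right)+o(b_m)$.

(E) *Exceedance form:* $\;\tau>s_0$ and $T(h_m)=\gamma+c\,D'(\tau)(\tau_m-\tau)+o(b_m)$, where $h_m$ crosses a level $D(\tau)+b_m\int v_m\phi+o(b_m)$ at $\tau_m$.

In both cases, the derivative of $T$ in smooth directions is the measure $\nu=c\,(\phi(s)ds-\delta_\tau)$, where $\delta_\tau$ is the unit mass at $\tau$. By invariance $\nu$ annihilates $\mathcal N$. In particular $\phi\ne0$ and $\int D'\phi=D'(\tau)$. The *bias function* of $T$ is
$$B(w)=\int\Psi_w\,d\nu=\frac1{P(w)}\int e^{(\gamma+w)s}\nu(ds),\qquad \operatorname{Re}w<\theta-\gamma, \tag{2.2}$$
and its *critical index* is
$$\rho_*=\sup\{\operatorname{Re}w:\ B(w)=0,\ \operatorname{Re}w\le0\},\qquad\sup\emptyset=-\infty.$$
The function $B$ is analytic. By the Riemann–Lebesgue lemma, it has finitely many zeros in each closed vertical strip of finite width in its domain. The supremum is therefore attained when it is finite.

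Finally, let $W_i$ be proportional to $K((\boldsymbol x-\boldsymbol X_i)/\mathsf h_n)$, with $\sum_iW_i=1$, where $\mathsf h_n$ is a bandwidth. Let $\widehat U_n(t)$ be the quantile of level $1-e^{-t}$ of the law that gives mass $W_i$ to $Y_i$. For levels $\alpha_n\to1$, put
$$t_n=-\log(1-\alpha_n),\qquad \widehat\gamma_n=T\big(\widehat U_n(t_n+\cdot)\big),\qquad k_n=n\mathsf h_n^p(1-\alpha_n)\frac{g(\boldsymbol x)}{\|K\|_2^2}.$$
We take $\widehat\gamma_n$ to be measurable, and we use the following conditions.

$(\mathcal K)$ The kernel $K$ is a bounded density supported in the unit ball. The density $g$ of $\boldsymbol X$ is continuous and positive at $\boldsymbol x$, and $\mathsf h_n\to0$.

$(\mathcal L)$ There are $\omega_n\ge0$ with $\sqrt{k_n}\,t_n\omega_n\to0$ such that, for $\|\boldsymbol x'-\boldsymbol x\|\le \mathsf h_n$ and $t\ge t_n/2$,
$$U((1-\omega_n)t)\le U(t|\boldsymbol x')\le U((1+\omega_n)t).$$

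$(\mathcal S)$ We have $\sqrt{k_n}A(t_n)\to1$ for a rate function $A$ of index $\rho$, and $\sqrt{k_n}\,(t_{n+1}-t_n)\to0$.

Condition $(\mathcal L)$ is a quantile version of the smoothing bias condition (3.2) of Girard et al. (2022a). For short tails, it forces the right endpoint to be locally constant. Condition $(\mathcal S)$ concerns only the tuning parameters. For example, if $1-\alpha_n=n^{-c_1}$ and $k_n$ is proportional to $n^{c_2}$, with $c_1,c_2\in(0,1)$, it holds with $\rho=-c_2/(2c_1)$. The setting without covariates is included, with $W_i=1/n$, $k_n=n(1-\alpha_n)$ and $\omega_n=0$.

## 3 Main results

### 3.1 The population curve

We first consider the curve $t\mapsto T(U(t+\cdot))$, which is the estimator with sampling noise removed.

**Theorem 1.** *Assume $(\mathcal D)$. Let $T$ be regular and let $A$ be a rate function of index $\rho>\rho_*$. Then, as $t\to\infty$:*

*(i) $T(U(t+\cdot))-\gamma=O(A(t))$ if and only if $\delta(t)=O(A(t))$.*

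*(ii) $\{T(U(t+\cdot))-\gamma\}/A(t)$ has a finite limit if and only if $\mathcal C_2(\lambda)$ holds for some $\lambda\in\mathbb R$. The limit is then $\lambda B(\rho)$.*

### 3.2 Necessary and sufficient conditions for limit laws

Let $\sigma^2=\iint D'(s)D'(s')e^{\min(s,s')}\nu(ds)\nu(ds')$.

**Theorem 2.** *Assume $(\mathcal D)$, $(\mathcal K)$, $(\mathcal L)$ and $(\mathcal S)$. Let $T$ be regular with exponent $\theta>\gamma_++1/2$, and suppose that $\rho>\rho_*$. Then:*

*(i) $\sqrt{k_n}(\widehat\gamma_n-\gamma)=O_{\mathbb P}(1)$ if and only if $\delta(t)=O(A(t))$.*

*(ii) $\sqrt{k_n}(\widehat\gamma_n-\gamma)$ converges in distribution if and only if $\mathcal C_2(\lambda)$ holds for some $\lambda\in\mathbb R$. The limit is then $N(\lambda B(\rho),\sigma^2)$.*

The "if" parts of both theorems are of the classical kind and hold for every $\rho\le0$. The new content is in the "only if" parts. They assume nothing about the form of the limit law, and they use a single sequence of levels. The following consequence is immediate.

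**Corollary 1.** *Assume $(\mathcal D)$, $(\mathcal K)$, $(\mathcal L)$ and $(\mathcal S)$. Let $T_1,T_2$ be regular functionals of the same type, with exponents above $\gamma_++1/2$, and let $\rho$ exceed the critical index of $T_1$. If the estimator built on $T_1$ is $\sqrt{k_n}$-consistent, has a limit law at that rate, or has a centered limit law, then the estimator built on $T_2$ has the same property.*

### 3.3 Sharpness

**Theorem 3.** *Let $T$ be regular, and suppose that $B(w)=0$ for some $w$ with $\operatorname{Re}w=\rho\le0$. For each rate function $A$ of index $\rho$, there is a $U$ that satisfies $(\mathcal D)$, satisfies $\mathcal C_2(\lambda)$ for no $\lambda$, and has $T(U(t+\cdot))-\gamma=o(A(t))$. If also $\theta>\gamma_++1/2$ and $(\mathcal K)$, $(\mathcal L)$, $(\mathcal S)$ hold, then $\sqrt{k_n}(\widehat\gamma_n-\gamma)$ converges in distribution to $N(0,\sigma^2)$.*

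Consequently, the equivalences (ii) hold for all indices in $[\rho,0]$ if and only if $B$ has no zero in the strip $\rho\le\operatorname{Re}w\le0$.

## 4 Examples

Where a formula below does not make sense, $T$ is given an arbitrary fixed value.

### 4.1 Three classical estimators

Take $s_0=0$ and write $\bar f=f-f(0)$.

- The Hill functional is $T(f)=\int\log(f(s)/f(0))e^{-s}ds$.
- The probability weighted moment functional is $T=(I_1-4I_2)/(I_1-2I_2)$, where $I_j=\int\bar f(s)e^{-js}ds$.
- The generalized Pareto likelihood equations are
$$T=\int\log(1+\vartheta\bar f)\,e^{-s}ds,\qquad (1+T)\int(1+\vartheta\bar f)^{-1}e^{-s}ds=1.$$
We use the positive root $\vartheta$ closest to the preliminary value $(\bar f(2)-2\bar f(1))/\bar f(1)^2$, and the smaller root in case of a tie.

**Proposition 1.** *These functionals are regular, in the form (Q), as follows.*

| Estimator | Type | Range | Exponent | $B(w)$ |
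|---|---|---|---|---|
| Hill | scale | $\gamma>0$ | $\gamma<\theta<\gamma+1$ | $\dfrac1{1-w}$ |
| Weighted moments | location-scale | $\gamma<1$ | $\gamma_+<\theta<1$ | $\dfrac{(1-\gamma)(2-\gamma)}{(1-\gamma-w)(2-\gamma-w)}$ |
| Likelihood | location-scale | $\gamma>0$ | $\gamma<\theta<\gamma+1$ | $\dfrac{1+\gamma}{(1-w)(1+\gamma-w)}$ |

For real $w$, these are the known bias formulas (de Haan and Ferreira, 2006, Chapter 3). None has a zero, so $\rho_*=-\infty$. Theorem 2 therefore applies for every $\rho\le0$, provided that $\gamma<1/2$ in the case of weighted moments.

### 4.2 Counting exceedances over a high expectile

Let $\widehat e_n$ be the expectile of level $\alpha_n$ of the weighted sample, and let $\widehat m_n=\sum_iW_iY_i$. The third tail index estimator of Girard et al. (2022a) is
$$\widehat\gamma_n^{(3)}=\Big(1+\frac1{1-\alpha_n}\sum_iW_i\mathbb 1_{\{Y_i>\widehat e_n\}}\Big)^{-1}.$$

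**Corollary 2.** *Assume $(\mathcal D)$ with $0<\gamma<1/2$, $(\mathcal K)$, $(\mathcal L)$, and $(\mathcal S)$ with $\rho>-1$. Suppose that $\mathsf m=\mathbb E[Y|\boldsymbol X=\boldsymbol x]$ is finite and that $\widehat m_n-\mathsf m=O_{\mathbb P}(k_n^{-1/2})$. Then $\sqrt{k_n}(\widehat\gamma^{(3)}_n-\gamma)$ converges in distribution if and only if $U-\mathsf m$ satisfies $\mathcal C_2(\lambda)$, in the scale type, for some $\lambda\in\mathbb R$. The limit is then*
$$N\left(\lambda\,\frac{(1-\gamma)(\gamma^{-1}-1)^{-\rho}}{1-\gamma-\rho},\ \frac{\gamma^3(1-\gamma)}{1-2\gamma}\right).$$

The assumption on $\widehat m_n$ holds under the regularity conditions of Girard et al. (2022a), by their Lemma 4, when $k_n\mathsf h_n^2\to0$. Their Theorem 4, and its refinement without covariates in Girard et al. (2022b), impose separate conditions on the second-order term of $U$ and on a term specific to expectiles. Corollary 2 shows that the exact requirement is a single condition, on the *centered* variable. For an exact Pareto tail with $\mathsf m\neq0$, centering creates a second-order term of index $-\gamma$, and the formula above returns their expectile-specific bias.

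### 4.3 Counting exceedances over an expectile of the excesses

The same idea has a version for all three types of domain of attraction. Take $s_0=0$ and $\beta\in(0,1)$. Let $R(f)$ be the expectile of level $\beta$ of $f(Z)$, where $Z$ is unit exponential, and put
$$\tau(f)=\sup\{s:f(s)\le R(f)\}.$$
Then $e^{-\tau(f)}$ is the proportion of the tail that lies above its own expectile. For $\beta=1/2$, its reciprocal is the dual PELVE of Assa et al. (2023). Let $\tau_\beta(\gamma)=\tau(D_\gamma)$ and $T(f)=\tau_\beta^{-1}(\tau(f))$.

**Proposition 2.** *Let $\gamma_+<\theta<1$. Then $T$ is well defined and regular, of location-scale type and in the form (E), with $\tau=\tau_\beta(\gamma)$. The zeros of $B$ are the points $w=z-\gamma$ of its domain such that $z$ is a non-real root of*
$$e^{-z\tau}=1-zD_{-\gamma}(\tau). \tag{4.1}$$
*Moreover, $-\infty<\rho_*<-\gamma_+$.*

For $\gamma=0$, the non-real roots of (4.1) with largest real part are $z=(-2.0888\ldots\pm7.4614\ldots i)/\tau$. Also $\tau_{1/2}(0)=1$. Thus for the mean, with $\gamma=0$, no covariates and $k_n=n^{c_2}$, the equivalence in Theorem 2(ii) holds for $c_2<0.8068\ldots$ and fails at that exponent.

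For the mean, Theorem 1(i) fails for every $\rho<\rho_*$. Indeed, let $z$ be a non-real root of (4.1) with real part $\gamma+\rho_*$, and let $U(t)=D_\gamma(t)+\varepsilon\operatorname{Re}e^{zt}$ with $\varepsilon\neq0$ small. Then $T(U(t+\cdot))\equiv\gamma$, while $\delta(t)$ is not $o(e^{\rho_*t})$. Constant-PELVE examples of this kind are due to Assa et al. (2023).

Estimators that use several quantiles at first order, or none, are outside our class. This excludes the Pickands estimator and the first two estimators of Girard et al. (2022a).

## 5 Appendix

Throughout, $(\mathcal D)$ holds, $T$ is regular, and $C$ denotes a constant that may change from line to line. For $\eta>0$, put $\varpi(t)=\max(1,e^{-\eta t})$. If $\eta>-\rho$, then Potter's bounds and monotonicity give
$$A(r+t)\le CA(r)\varpi(t)\quad\text{whenever } r \text{ and } r+t \text{ are large.} \tag{5.1}$$

### 5.1 Preliminary results

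The first lemma turns local bounds on the approximation error into a global one.

**Lemma 1.** *Let $r_m\to\infty$ and $0<b_m\to0$ satisfy $\delta(r_m+t)\le Cb_m\varpi(t)$ for $t\ge-r_m/2$. Put $v_m=(f_{r_m}-D)/b_m$. Then:*

*(i) The $v_m$ are eventually uniformly bounded on each compact subset of $\mathbb R$. For each $\theta'>\gamma_+$, eventually $|v_m(s)|\le Ce^{\theta's}$ for all $s\ge0$.*

*(ii) Any locally uniform limit $v$ of a subsequence satisfies*
$$\inf_{\psi\in\mathcal N}\ \sup_{[t,t+2]}|v-\psi|\le Ce^{\gamma t}\varpi(t),\qquad t\in\mathbb R. \tag{5.2}$$

**Proof.** Put $\varrho_m(t)=a(r_m+t)/a(r_m)$, which tends to $e^{\gamma t}$. We have
$$f_{r_m}(t+s)-f_{r_m}(t)=\varrho_m(t)\big(f_{r_m+t}(s)-D(0)\big). \tag{5.3}$$
In both types, $a(t+1)/a(t)=e^\gamma+O(\delta(t))$. Hence $\varrho_m(j)=e^{\gamma j+O(jb_m)}$, uniformly over integers $j\ge0$. Comparing (5.3) with $D(j+s)-D(j)=e^{\gamma j}(D(s)-D(0))$ gives
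$$|v_m(j+s)-v_m(j)|\le C(1+j)e^{(\gamma+Cb_m)j},\qquad0\le s\le1.$$
For each fixed negative $j$, the same comparison shows that the left side is bounded. Since $v_m(0)=0$, summing over $j$ proves (i).

By (5.3), $v_m(t+\cdot)$ differs from $\varrho_m(t)(f_{r_m+t}-D)/b_m$ by an element of $\mathcal N$. This proves (ii). $\square$

We shall use Theorem 146 of Titchmarsh (1948), which after multiplication by an exponential reads as follows. Let $x_0<x_1<x_2<x_3$ and suppose that $\int_{\mathbb R}(e^{x_0s}+e^{x_3s})|\psi(s)|ds<\infty$. Let $y$ be continuous, with $e^{-x_1t}y\in L^2(-\infty,0)$ and $e^{-x_2t}y\in L^2(0,\infty)$. If $y(t)=\int_{\mathbb R}y(t+s)\psi(s)ds$ for all $t$, then $y$ is a finite linear combination of functions $t^je^{wt}$. Here $w$ is a zero of $1-\int_{\mathbb R} e^{ws}\psi(s)ds$ with $x_1\le\operatorname{Re}w\le x_2$, and $j$ is less than its multiplicity.

**Lemma 2.** *Let $\rho_*<-\eta<\rho\le0$. Let $v$ be continuous, satisfy (5.2), and be $O(e^{\theta s})$ as $s\to\infty$. If*
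$$\int v(t+s)\,\nu(ds)=\lambda B(\rho)e^{(\gamma+\rho)t}\qquad\text{for all }t\in\mathbb R,$$
*then $v-\lambda\Psi_\rho\in\mathcal N$.*

**Proof.** By (2.1), the function $\lambda\Psi_\rho$ satisfies the same hypotheses. After subtracting it, we may assume $\lambda=0$.

For a smooth $\chi$ supported in $(0,2)$, put $v_\chi(t)=\int_0^2v(t+s)\chi(s)ds$. This function and its derivatives solve the homogeneous equation. Define $\mathscr Lf=(e^{-\gamma t}f)'$ in the scale type and $\mathscr Lf=(e^{-\gamma t}f')'$ in the location-scale type. The kernel of $\mathscr L$ is $\mathcal N$, and $\mathscr L\Psi_w=e^{wt}$.

Let $y=\mathscr Lv_\chi$. Then $e^{\gamma t}y(t)=\int_0^2v(t+s)\tilde\chi(s)ds$, where $\tilde\chi$ is a fixed linear combination of $\chi$ and its derivatives that annihilates $\mathcal N$. Thus (5.2) gives $|y|\le C\varpi$. Also
$$y(t+\tau)=\int y(t+s)e^{\gamma(s-\tau)}\phi(s)\,ds.$$
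By (2.2), the characteristic roots of this equation are the zeros of $PB$. They are finite in number in each strip. We may therefore apply Titchmarsh's theorem in a slightly enlarged strip that contains only those with $-\eta\le\operatorname{Re}w\le0$.

Since $B$ does not vanish there, only zeros of $P$ occur. These are simple, except for a double zero at $0$ when $\gamma=0$, and the corresponding term $t$ is excluded because $y$ is bounded on $[0,\infty)$. Hence $y=c_1+c_2e^{-\gamma t}$, where $c_2=0$ unless we are in the location-scale type with $0<\gamma\le\eta$.

It follows that $v_\chi-c_1\Psi_0-c_2\Psi_{-\gamma}\in\mathcal N$. By (2.1), the homogeneous equation for $v_\chi$ becomes $c_1B(0)e^{\gamma t}+c_2B(-\gamma)=0$ for all $t$. So $c_1=c_2=0$ and $v_\chi\in\mathcal N$. Letting $\chi$ approach a point mass gives $v\in\mathcal N$. $\square$

Let $\mathbb W$ be a continuous centered Gaussian process on $\mathbb R$ with covariance $e^{\min(s,s')}$.

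**Lemma 3.** *Assume $(\mathcal K)$, $(\mathcal L)$ and $(\mathcal S)$, and let $\zeta>1/2$. There are random functions $G_n^\pm$ and variables $R_n=O_{\mathbb P}(1)$ such that, with probability tending to one, for all $s\ge s_0$,*
$$U(t_n+G_n^-(s))\le\widehat U_n(t_n+s)\le U(t_n+G_n^+(s)),$$
$$s_0-1\le G_n^\pm(s)\le(1+\omega_n)s+R_n,\qquad|G_n^\pm(s)-s|\le R_nk_n^{-1/2}e^{\zeta s}.$$
*Moreover, the two processes $\sqrt{k_n}(G_n^\pm(s)-s)$ converge jointly in distribution, locally uniformly, to the same $\mathbb W$.*

**Proof.** We may write $Y_i=U(Z_i|\boldsymbol X_i)$, with unit exponential variables $Z_i$ independent of the covariates. Put
$$M_n(s)=e^{t_n+s}\sum_iW_i\mathbb 1_{\{Z_i>t_n+s\}}.$$
By $(\mathcal K)$, $k_ne^{t_n}\sum_iW_i^2\to1$ in probability and $k_ne^{t_n}\max_iW_i=O_{\mathbb P}(1)$. Given the covariates, $M_n$ is a nonnegative martingale with mean one and covariance $\sum_iW_i^2(e^{t_n+\min(s,s')}-1)$. The martingale central limit theorem gives $\sqrt{k_n}(M_n-1)\to\mathbb W$ in distribution, locally uniformly. Doob's inequalities, the second applied on unit intervals and summed, give
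$$\sup M_n=O_{\mathbb P}(1),\qquad|M_n(s)-1|\le\xi(s):=R_n'k_n^{-1/2}e^{\zeta s}\quad(s\ge s_0-1),$$
for some $R_n'=O_{\mathbb P}(1)$.

Let $G_n$ be the left-continuous inverse of the nondecreasing function $s\mapsto s-\log M_n(s)$. By Vervaat's lemma (de Haan and Ferreira, 2006, Lemma A.0.2), $\sqrt{k_n}(G_n(s)-s)\to\mathbb W$. Also $G_n(s)\le s+\log\sup M_n$.

Fix a small constant $\xi_0>0$. If $\xi(s)\le\xi_0$, evaluating $u-\log M_n(u)$ at $u=s\pm4\xi(s)$ shows that $|G_n(s)-s|\le4\xi(s)$. If $\xi(s)>\xi_0$, let $s_1$ solve $\xi(s_1)=\xi_0$. With probability tending to one $s_1\ge s_0$, and then
$$s-G_n(s)\le s-s_1+4\xi_0\le C\xi(s),\qquad G_n(s)-s\le\xi(s)\,\xi_0^{-1}|\log\sup M_n|.$$

Now set $G_n^\pm=G_n\pm\omega_n(t_n+G_n)$. Since $\sqrt{k_n}\,t_n\omega_n\to0$, these functions have the stated bounds and limit.

Finally, let $z=t_n+G_n(s)$. The observations with $Z_i\le z$ have total weight at least $1-e^{-t_n-s}$, and by $(\mathcal L)$ they satisfy $Y_i\le U((1+\omega_n)z)$. Those with $Z_i\ge z$ have total weight greater than $e^{-t_n-s}$, and they satisfy $Y_i\ge U((1-\omega_n)z)$. This gives the inequalities for $\widehat U_n$. $\square$

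The next lemma handles the population curve and the estimator together. Let $r_m\to\infty$ and $0<b_m\to0$. Let $H_m=D+b_mw_m$ be an image of $U(r_m+\cdot)$, where $w_m$ satisfies the bounds of Lemma 1(i). For $u\in\mathbb R$, define $\Theta_m(u)$ in one of two ways.

- *Population case.* Put $\Theta_m(u)=T(U(r_m+b_mu+\cdot))$ and $\ell=0$.
- *Sample case.* Assume $(\mathcal K)$, $(\mathcal L)$, $(\mathcal S)$, $\theta>\gamma_++1/2$ and $A(r_m)/b_m\to\ell\in[0,\infty)$. Put $\Theta_m(u)=\widehat\gamma_n$, where $n=n(m,u)$ is chosen so that $t_n=r_m+b_m(u+o(1))$. Such a choice exists by the second part of $(\mathcal S)$.

**Lemma 4.** *In either case, put $\Lambda_m(u)=(\Theta_m(u)-\gamma)/b_m$.*

*(i) For each $u$, the sequence $\Lambda_m(u)$ is tight.*

*(ii) If $w_m$ converges locally uniformly to a continuous function $v$, then $\Lambda_m(0)$ converges in distribution to $N(\int v\,d\nu,\ell^2\sigma^2)$.*

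*(iii) If, for every $u$, $\Lambda_m(u)$ converges in distribution to the same variable $L$, then $L$ is integrable and $\int w_m\,d\nu\to\mathbb EL$.*

**Proof.** Write $d=D'(\tau)$. It suffices to argue along subsequences on which
$$\int w_m\phi\to\mu,\qquad\Gamma_m(x):=\frac{H_m(\tau+b_mx)-D(\tau)}{b_m}\to\Gamma(x)$$
at the continuity points of a nondecreasing function $\Gamma$. These exist by Helly's theorem, and $\Gamma(x)-dx$ is bounded.

By invariance, $\Theta_m(u)=T(\widehat H_m)$, where $\widehat H_m$ is the corresponding image of $U(r_m+b_mu+\cdot)$ or of $\widehat U_n(t_n+\cdot)$. We use Lemma 3 and Skorokhod's representation, along a further subsequence. We may then assume that, almost surely and for large $m$,
$$H_m\circ G_m^-\le\widehat H_m\le H_m\circ G_m^+,\qquad G^\pm_m(s)=s+b_m(\kappa(s)+o(1))$$
locally uniformly, where $\kappa=u+\ell\mathbb W$. We may also assume that the constants in Lemma 3 are bounded. Take $\zeta<\theta-\gamma_+$ there. Its bounds then show that $\widehat w_m=(\widehat H_m-D)/b_m$ satisfies $|\widehat w_m(s)|\le Ce^{\theta s}$, with a random $C$. In the population case all of this is immediate, with $G_m^\pm(s)=s+b_mu$.

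*Step 1: the integral term.* We claim that
$$\int\widehat w_m\phi\to\mu+\int D'\kappa\,\phi. \tag{5.4}$$
The contribution of $s>S$ is uniformly small for large $S$. Divide $[s_0,S]$ into intervals $J$ on which $\kappa$ stays within $\varepsilon$ of a constant $\kappa_J$. On $J$, for large $m$, monotonicity gives
$$|\widehat H_m(s)-H_m(s+b_m\kappa_J)|\le H_m(s+b_m(\kappa_J+2\varepsilon))-H_m(s+b_m(\kappa_J-2\varepsilon)).$$
The integral of the right side over $J$ is at most $4\varepsilon b_m(\int_JD'+o(1))$. Moreover,
$$\frac1{b_m}\int_J\big(H_m(s+b_m\kappa_J)-H_m(s)\big)\phi(s)\,ds\to\kappa_J\int_JD'\phi,$$
because $w_m$ is locally bounded and translations are continuous in $L^1$. Since $\phi$ is locally bounded, letting $\varepsilon\to0$ and then $S\to\infty$ proves (5.4).

*Step 2: the local term.* Put $V_1=\int D'\mathbb W\phi$ and $V_2=\mathbb W(\tau)$. Both are nondegenerate Gaussian variables, the first because $\phi\ne0$. Also $c(V_1-dV_2)$ has variance $\sigma^2$. Since $\int D'\phi=d$, the limit in (5.4) is
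$$y^*=\mu+du+\ell V_1.$$
With $x^*=u+\ell V_2$, we also have
$$\frac{\widehat H_m(\tau+b_mx)-D(\tau)}{b_m}\to\Gamma(x+x^*)$$
whenever $\Gamma$ is continuous at $x+x^*$.

Complete the graph of $\Gamma$ by filling in its jumps. Under (Q), each limit point of $\Lambda_m(u)/c$ equals $y^*-y$ for a point $(x^*,y)$ of this graph. Under (E), it equals $d(x-x^*)$ for a point $(x,y^*)$ of the graph. In both cases it equals
$$\mu+\ell(V_1-dV_2)-\pi, \tag{5.5}$$
where $\pi$ is the value of $y-dx$ at a point of the graph with abscissa $x^*$ under (Q), or with ordinate $y^*$ under (E).

Since $\pi$ is bounded, (i) follows. In (ii), $\Gamma(x)=dx+v(\tau)$ and $\mu=\int v\phi$, which gives the stated limit.

*Step 3: proof of (iii).* Outside a countable set, the abscissa or the ordinate determines the point of the graph. So $\pi$ is a bounded measurable function of $x^*$ under (Q), and of $y^*$ under (E).

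If $\ell=0$, then (5.5) is deterministic for all but countably many $u$. It does not depend on $u$, so $\pi$ is almost everywhere constant.

If $\ell>0$, then $x^*$ and $y^*$ have densities, so $L/c$ has the law of (5.5) for every $u$. Thus $L$ is integrable, and $\mathbb E\pi$ does not depend on $u$. As a function of $u$, however, $\mathbb E\pi$ is a Gaussian convolution of a bounded function. Such convolutions are injective, so that function is almost everywhere constant.

In both cases, the graph is a line $y=dx+\pi_0$, and $\mathbb EL=c(\mu-\pi_0)$. As $\Gamma$ is now continuous, $w_m(\tau)=\Gamma_m(0)\to\pi_0$. Hence $\int w_m\,d\nu\to\mathbb EL$. $\square$

### 5.2 Proofs of main results

#### 5.2.1 Proof of Theorems 1 and 2

The population case of Lemma 4 is used for Theorem 1, and the sample case for Theorem 2. In the latter, $k_n^{-1/2}\sim A(t_n)$.

*Sufficiency.* Suppose that $\delta=O(A)$, and take any $\eta>-\rho$. By (5.1), Lemma 1 applies to every sequence $r_m\to\infty$, with $b_m=A(r_m)$. In the sample case, take $r_m=t_m$ and $n(m,0)=m$. Lemma 4(i) gives the "if" part of (i). Condition $\mathcal C_2(\lambda)$ implies $\delta=O(A)$, and $\int\Psi_\rho^\circ d\nu=B(\rho)$. So Lemma 4(ii) gives the "if" part of (ii), with the stated limit.

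For the rest of the proof, fix $\eta$ with $\rho_*<-\eta<\rho$.

*A compactness argument.* Let $r_m,b_m,v_m$ be as in Lemma 1. For any convergent sequence $t^{(m)}\to t$, the function $D+b_me^{-\gamma t^{(m)}}v_m(t^{(m)}+\cdot)$ is an image of $U(r_m+t^{(m)}+\cdot)$. Lemma 4 is therefore available at the levels $r_m+t^{(m)}$. Suppose that, for all such sequences, the hypothesis of Lemma 4(iii) holds with a limit of mean $\lambda B(\rho)e^{\rho t}$. Then
$$c\Big(\int v_m(t+s)\phi(s)\,ds-v_m(t+\tau)\Big)\to\lambda B(\rho)e^{(\gamma+\rho)t}$$
locally uniformly in $t$.

By Lemma 1(i) and the continuity of translations in $L^1(e^{\theta s}ds)$, the integrals on the left are locally bounded and equicontinuous in $t$. By the Arzelà–Ascoli theorem, every subsequence of $v_m$ therefore has a further subsequence that converges locally uniformly to a continuous function $v$. By dominated convergence and Lemma 1, $v$ satisfies the hypotheses of Lemma 2. So $v-\lambda\Psi_\rho\in\mathcal N$.

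Each $v_m$ vanishes at $0$, and also at $1$ in the location-scale type. Hence $v=\lambda\Psi^\circ_\rho$. We have shown that
$$v_m\to\lambda\Psi_\rho^\circ\quad\text{locally uniformly.} \tag{5.6}$$

*Necessity in (i).* Suppose that the error of the curve, or of the estimator, is of order $A$, but that $\delta(r'_m)/A(r'_m)\to\infty$ for some $r'_m\to\infty$. Fix $t_0$ so large that $\delta$ is bounded on $[t_0,\infty)$ and (5.1) holds there. Choose $r_m\ge t_0$ such that
$$\frac{\delta(r_m)}{\varpi(r_m-r_m')}\ge\frac12\sup_{r\ge t_0}\frac{\delta(r)}{\varpi(r-r'_m)},$$
and put $b_m=\delta(r_m)$. Since $\varpi$ is submultiplicative, $\delta(r_m+t)\le2b_m\varpi(t)$ whenever $r_m+t\ge t_0$. By (5.1),
$$\frac{b_m}{A(r_m)}\ge\frac{\delta(r_m)}{CA(r_m')\,\varpi(r_m-r_m')}\ge\frac{\delta(r_m')}{2CA(r'_m)}\to\infty.$$
This forces $r_m\to\infty$, and then $b_m\to0$ by $(\mathcal D)$. So Lemma 1 applies.

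At levels within a bounded distance of $r_m$, the error is of order $A(r_m)=o(b_m)$. The hypothesis of Lemma 4(iii) thus holds with $\ell=0$ and $L=0$. By (5.6) with $\lambda=0$, $v_m\to0$ locally uniformly. This contradicts $\sup_{[0,2]}|v_m|=1$.

*Necessity in (ii).* Suppose that the error divided by $A$ converges to $L_0$, in distribution in the sample case. By (i), $\delta=O(A)$. Take any $r_m\to\infty$ and put $b_m=A(r_m)$, so that Lemma 1 applies.

At the levels $r_m+t^{(m)}$, the hypothesis of Lemma 4(iii) holds with $L=e^{\rho t}L_0$. In particular $L_0$ is integrable. Since $B(\rho)\ne0$, we obtain (5.6) with $\lambda=\mathbb EL_0/B(\rho)$. The sequence $r_m$ was arbitrary, so $\mathcal C_2(\lambda)$ holds. $\square$

#### 5.2.2 Proof of Theorem 3

Write $w=\rho+i\omega$ and put $\epsilon(t)=A(t)\cos(\log t)\cos(\omega t)$. For large $t$, define $U$ by $(\log U)'=\gamma+\epsilon$ in the scale type, and by $(\log U')'=\gamma+\epsilon$ in the location-scale type. Then $U$ is eventually increasing and satisfies $(\mathcal D)$. Locally uniformly in $s$,
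$$\epsilon(t+s)/A(t)=\cos(\log t)\operatorname{Re}(e^{i\omega t}e^{ws})+o(1).$$
Integration gives, again locally uniformly,
$$(f_t-D)/A(t)=\cos(\log t)\operatorname{Re}(e^{i\omega t}\Psi_w^\circ)+o(1).$$
Both $0$ and the nonzero function $\operatorname{Re}\Psi_w^\circ$ are limit points, so $\mathcal C_2(\lambda)$ fails for every $\lambda$. On the other hand, $\delta=O(A)$, and every limit point is annihilated by $\nu$ because $B(w)=0$. Lemmas 1 and 4(ii), applied along subsequences, give both conclusions. $\square$

#### 5.2.3 Proof of Proposition 1

The weighted moment functional is a ratio of linear functionals. Its derivative at $D$ is
$$(1-\gamma)(2-\gamma)\{(1-\gamma)I_1-2(2-\gamma)I_2\},$$
which has a nonzero atom at $0$. The bias function follows from (2.2).

For the other two functionals, let $\psi(y)=\log y$ or $\psi(y)=1/y$. Let $h_m=e^{\gamma s}+b_mv_m\ge1/2$, with $|v_m|\le Ce^{\theta s}$. Then
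$$|\psi(h_m)-\psi(e^{\gamma s})|\le C(1+s)e^{-\gamma s}b_m|v_m|.$$
Where $h_m\ge e^{\gamma s}/2$, this follows from the mean value theorem. Elsewhere $e^{-\gamma s}b_m|v_m|\ge1/2$, while the left side is at most $C(1+s)$. As $\theta<\gamma+1$, dominated convergence gives
$$\int\psi(h_m)e^{-s}ds=\int\psi(e^{\gamma s})e^{-s}ds+b_m\int\psi'(e^{\gamma s})v_me^{-s}ds+o(b_m). \tag{5.7}$$
For the Hill functional, this is (Q) with $\nu=e^{-(1+\gamma)s}ds-\delta_0$.

For the likelihood equations, let $h_m=D_\gamma+b_mv_m$ and $\vartheta=\gamma+b_m\dot\vartheta$, with $\dot\vartheta$ bounded. Apply (5.7) to $1+\vartheta\bar h_m$. After $T$ is substituted from the first equation, the expansion of the second is affine in $\dot\vartheta$, with slope $(1+\gamma)^{-2}-(1+2\gamma)^{-1}\neq0$. Hence there is a root $\gamma+O(b_m)$. The preliminary value is also $\gamma+O(b_m)$, and so is the selected root.

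Eliminating $\dot\vartheta$ between the two linearized equations gives (Q), with
$$\int v\,d\nu=\frac{(1+\gamma)^2}{\gamma}\int\bar v(s)\big(e^{-(1+\gamma)s}-(1+2\gamma)e^{-(1+2\gamma)s}\big)ds.$$
The atom at $0$ has mass $1+\gamma$. The bias functions again follow from (2.2). $\square$

#### 5.2.4 Proof of Proposition 2

The expectile $R(f)$ is the root $y$ of $\int\psi(f-y)e^{-s}ds=0$, where $\psi(x)=|\beta-\mathbb 1_{\{x\le0\}}|\,x$. Thus $\tau_\beta(\gamma)$ solves $\int\psi(D_\gamma(s-\tau))e^{-s}ds=0$. The left side is continuously differentiable, with positive derivative in $\gamma$ and negative derivative in $\tau$. Hence $\tau_\beta$ has a positive derivative, and $T$ is well defined.

Take $h_m=D+b_mv_m$ and $y=D(\tau)+b_m\dot y$, with $\dot y$ bounded. The error made in linearizing $\int\psi(h_m-y)e^{-s}ds$ is at most
$$b_m\int|v_m-\dot y|\,\mathbb 1_{\{|D-D(\tau)|\le b_m|v_m-\dot y|\}}e^{-s}ds=o(b_m). \tag{5.8}$$
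By monotonicity in $y$, it follows that $R(h_m)=D(\tau)+b_m\int v_m\phi+o(b_m)$. Here $\phi$ is the probability density proportional to $|\beta-\mathbb 1_{\{s\le\tau\}}|e^{-s}$. Since $\tau(h_m)-\tau=O(b_m)$, this proves (E).

A direct calculation shows that $\int e^{zs}\nu(ds)$ is a nonzero constant multiple of
$$\frac{e^{z\tau}(e^{-z\tau}-1+c_0z)}{1-z}$$
for some constant $c_0$. Since $\nu$ annihilates $\mathcal N$, we must have $c_0=D_{-\gamma}(\tau)$. By strict convexity, the only real roots of (4.1), counted with multiplicity, are $0$ and $\gamma$. They cancel against $P$ in (2.2).

Let $\Phi(z)=\int e^{z(s-\tau)}\phi(s)ds$. For non-real $z$ with real part between $0$ and $\gamma$, endpoints included, we have $|\Phi(z)|<\Phi(\operatorname{Re}z)\le1$. No such $z$ is a root, so $\rho_*<-\gamma_+$.

Finally, the roots of (4.1) are $z=1/c_0+\mathrm W_j(-(\tau/c_0)e^{-\tau/c_0})/\tau$, where the $\mathrm W_j$ are the branches of Lambert's function. Their real parts tend to $-\infty$ as $|j|\to\infty$. So there are zeros in the left half-plane, and $\rho_*>-\infty$. $\square$

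#### 5.2.5 Proof of Corollary 2

Put $\tau=\log(\gamma/(1-\gamma))$ and $s_0=\tau-1$, and take $\gamma+1/2<\theta<1$. For $f$ on $[s_0,\infty)$, let $R(f)$ be the root $y$ of $\int(f-y)_+e^{-s}ds=y$. Define $\tau(f)$ from $R$ as in Section 4.3, and put $T(f)=(1+e^{-\tau(f)})^{-1}$.

This functional is scale invariant, and $R(D)=D(\tau)$. The argument at (5.8) shows that it satisfies (E), with $\phi(s)=\gamma e^{-s}\mathbb 1_{\{s>\tau\}}$ and $cD'(\tau)=\gamma(1-\gamma)$. Therefore
$$B(w)=\frac{(1-\gamma)e^{w\tau}}{1-\gamma-w},\qquad\sigma^2=\frac{\gamma^3(1-\gamma)}{1-2\gamma},\qquad\rho_*=-\infty.$$

Let $t_n'=t_n+\log(2\alpha_n-1)$. Since $\rho>-1$, we have $1-\alpha_n=o(k_n^{-1/2})$, so $(\mathcal S)$ also holds for $t_n'$. Condition $(\mathcal L)$ is only used at levels above $t_n-O(1)$, so it remains available.

Put $\widehat f_n=\widehat U_n(t_n'+\cdot)-\widehat m_n$. It differs from $\widehat U_n(t_n'+\cdot)-\mathsf m$ by a constant that is $o_{\mathbb P}(U(t_n)A(t_n))$. In the proof of Lemma 4, this adds a constant $o_{\mathbb P}(b_m)$ to $\widehat H_m$, which changes none of the limits. Theorem 2 therefore applies to $T(\widehat f_n)$, with $U-\mathsf m$ in place of $U$.

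Moreover, Lemmas 1 and 4(i) with $b_m=\max(A(r_m),\sup_{t\ge r_m/2}\delta(t))$ show, along subsequences, that $T(\widehat f_n)\to\gamma$ in probability. So $\tau(\widehat f_n)>s_0$ with probability tending to one. On that event, the equation defining $R(\widehat f_n)$ is the expectile equation
$$(2\alpha_n-1)\sum_iW_i(Y_i-\widehat e_n)_+=(1-\alpha_n)(\widehat e_n-\widehat m_n),$$
with $R(\widehat f_n)=\widehat e_n-\widehat m_n$. Then $\sum_iW_i\mathbb 1_{\{Y_i>\widehat e_n\}}=e^{-t'_n-\tau(\widehat f_n)}$. It follows that $\widehat\gamma_n^{(3)}=T(\widehat f_n)+O(1-\alpha_n)$, and the remainder is $o(k_n^{-1/2})$. $\square$
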